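# A Memory Barrier for Optimal Control of Multichannel Waves Under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for a class of optimal control problems under uncertainty, memory limits the accuracy of every algorithm with a polynomial time budget. The state consists of $m$ acoustic channels on the $d$-dimensional torus, $d\ge2$, and the sound speed takes two nearby values with equal probability. The terminal cost is a strongly convex function of the local state and is accessed by pointwise evaluations. Its gradient is Lipschitz in the state and $\alpha$-Hölder in space. Let $A\ge1$, $\eta\in(0,1)$ and $m\ge C_d(A/\eta)^4$. For large $\mathrm{Mem}$, every randomized algorithm with $\mathrm{Mem}$ bits and at most $\mathrm{Mem}^A$ evaluations has worst-case control error at least $\mathrm{Mem}^{-\alpha/d-\eta}$. The output is not charged to the memory, and the square of this bound applies if only the optimal value is requested. No complexity-theoretic hypothesis is used. Multilevel stochastic gradient descent attains both rates with $\eta=0$, up to logarithms. The barrier disappears if the speed is deterministic, if the cost is of quadratic tracking type, or if quasi-polynomial time is allowed.

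## 1 Introduction

Computing an optimal control for a partial differential equation (PDE) with uncertain data consumes processor time and memory. A job that needs more time can be left running, but a mesh that does not fit into the machine cannot be used. One would therefore like to know which accuracy a given machine can deliver, and whether a longer computation can make up for missing memory.

Established solvers combine a descent method with sampling and mesh refinement [1], often with multilevel Monte Carlo estimates of the gradient [2, 3]. Baumgarten and Schneiderhan [4] designed a multilevel stochastic gradient descent (MLSGD) method that takes the resources as its input. It builds on the budgeted estimators of [5, 6]; see [7, 8] for later developments. They pose the knapsack problem of minimizing the error within CPU time $T$ and memory $\mathrm{Mem}$. Apart from a correction for parallel efficiency, their answer [4, Corollary 6.2] is

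$$
\mathrm{Mem}^{-\alpha/\gamma_{\rm Mem}}\ \lesssim\ \text{error}\ \lesssim\ T^{-\min\{1/2,\ \alpha/(2\alpha+\gamma-\beta)\}}. \tag{1.1}
$$

Here $\alpha$ is the discretization order, $\beta$ is the rate of variance decay, and $\gamma,\gamma_{\rm Mem}$ are the growth rates of time and memory per sample.

The left inequality describes one method: it holds because the finest mesh is kept in memory. It says nothing about algorithms that recompute, compress, or sample paths without a mesh. Nor is there an evident reason for such a bound when the answer is a single number. We show that, for a class of wave problems, no algorithm with a polynomial time budget escapes it.

Wave equations are treated in [5] and are proposed as a further application in [4]. Our model has $m$ copies of the acoustic system, which share an uncertain sound speed and are coupled by a pointwise convex terminal cost. The PDE is linear, and the objective meets the convexity and smoothness conditions of [4, Assumption 2.2] with condition number at most three.

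Earlier lower bounds address different questions. Information-based complexity counts evaluations of the data and leaves memory unrestricted [9, 10]. The memory–query tradeoffs initiated in [11, 12] and developed in [13, 14, 15] concern nonsmooth convex and feasibility problems. There a query is a full vector, and the issue is whether memory well above the number of unknowns is needed. Our queries are local, and the issue is whether one can go below the number of unknowns. The classical time–space tradeoffs [16, 17] treat that range, but require many outputs and give a fixed polynomial slowdown.

The proof borrows several ideas. Cutting a computation into intervals and taking a union bound over memory states is due to Borodin and Cook [16], and its combination with ranks of submatrices appears in [17]. The multiplication of recomputation costs across layers is known from pebble games [18]. Hidden random labels transfer pebbling bounds to general algorithms in cryptography [19, 20], and objectives that reveal their variables in sequence are standard in optimization [21]. Our contribution is to realize such a structure with wave propagation and a well-conditioned convex cost, at almost no loss in resolution. Restricted invertibility [22, 23] is the tool that permits this.

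We have not found an earlier algorithm-independent memory bound of this kind for PDE-constrained optimization. The paper has the following results.

*A lower bound for all algorithms.* Suppose the speed takes two equally likely values that differ by at most $1/8$. Let $m\ge C_d(A/\eta)^4$ and $T\le\mathrm{Mem}^A$, where $T$ counts evaluations of the cost. For large $S=\min\{T,\mathrm{Mem}\}$, Theorem 5.4 bounds the worst-case errors of the control and of the optimal value from below by

$$
S^{-\alpha/d-\eta}\qquad\text{and}\qquad S^{-2\alpha/d-2\eta}.
$$

Arithmetic, random numbers and write-only output are free.

*Optimality of MLSGD.* The model has $\beta=2\alpha$ and $\gamma=\gamma_{\rm Mem}=d$, so both exponents in (1.1) equal $\alpha/d$. A spectral version of MLSGD attains them up to logarithms (Theorem 3.2). In the regime above, this determines the exponent of the knapsack problem over all algorithms up to $\eta$ (Corollary 6.1).

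*The origin of the barrier.* With a deterministic speed, accuracy $\epsilon$ needs only $O(\log(1/\epsilon))$ bits and polynomial time. Thus a single coin flip in the PDE raises the memory exponent from $0$ to $d/\alpha$, among methods whose exponents do not depend on $m$. Proposition 6.2 also shows that the non-quadratic cost and some restriction on time are necessary.

The lower bound is an asymptotic worst-case statement for many channels. We make no claim about the elliptic example of [4].

## 2 Assumptions and Notations

Fix $d\ge2$, $\alpha\in(0,1]$ and $\lambda\ge0$. Let $\mathcal D=(\mathbb R/\mathbb Z)^d$ and $W=L^2(\mathcal D;\mathbb R^{m(d+1)})$. We write $|\cdot|$ for the Euclidean norm of vectors and tensors, for the distance on $\mathcal D$, and for cardinality. The $L^2$ norm is $\|\cdot\|$, and $B(x,h)$ is a ball. Constants in $\lesssim$ may depend on the fixed parameters, including $m$ and the law of the speed. They never depend on the cost function, the budgets or a mesh width.

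### 2.1 Optimization Problem

The state has pressures $p^{(i)}$ and velocities $v^{(i)}$, which solve

$$
\partial_tp^{(i)}+c\operatorname{div}v^{(i)}=0,\qquad \partial_tv^{(i)}+c\nabla p^{(i)}=0,\qquad i=1,\dots,m.
$$

The speed $c>0$ is a random variable with known law, and the control $z\in W$ is the initial value. Let $U(t)$ be the solution group for unit speed. It is orthogonal on $W$ and commutes with translations. The state at time one is $U(c)z$. For initial pressure $f$ and zero initial velocity, the pressure of $U(t)(f,0)$ is $\cos(t|\nabla|)f$.

**Problem 2.1 (Optimal control under uncertainty).** Find the minimizer $z^*\in W$ and the minimal value $J^*$ of

$$
J(z)=\mathbb E\int_{\mathcal D}\Big(\tfrac12|u(x)|^2-\psi(x,u(x))\Big)\,dx+\tfrac\lambda2\|z\|^2,\qquad u=U(c)z.
$$

**Assumption 2.2.** The function $\psi$ is continuous and is differentiable in $u$. With $g=\nabla_u\psi$,

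$$
|\psi(x,0)|\le1,\qquad |g(x,0)|\le1,\qquad |g(x,u)-g(x',u')|\le|x-x'|^\alpha+\tfrac12|u-u'|.
$$

We denote this class by $\Psi_m$. Quadratic tracking corresponds to functions $\psi$ that are affine in $u$. Orthogonality of $U$ gives

$$
\nabla J(z)=(1+\lambda)\big(z-\mathbb E\,G(z,c)\big),\qquad G(z,c)=\frac{U(-c)\,g(\cdot,U(c)z)}{1+\lambda}. \tag{2.1}
$$

Hence $J$ is $(\frac12+\lambda)$-strongly convex with $(\frac32+\lambda)$-Lipschitz gradient. The minimizer is the fixed point of the $\frac12$-contraction $\mathbb E\,G(\cdot,c)$, and $\|z^*\|\le2$.

The lower bound uses the following law.

**Assumption 2.3.** The speed takes the values $c_1<c_2$ with probability $\frac12$ each, and $\tau=c_2-c_1\le\frac18$.

### 2.2 Budgeted Algorithms

A *$(T,\mathrm{Mem})$-algorithm* has a random seed, independent of $\psi$, and memory states $s_i\in\{0,1\}^{\mathrm{Mem}}$ with $s_0=0$. In step $i=1,\dots,T$ it does the following.

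1. It chooses a query $(x,u)$ as a function of $i$, the seed and $s_{i-1}$.
2. It receives $\psi(x,u)$ and $g(x,u)$ exactly.
3. From these data it computes $s_i$, and it may append to a write-only output.

All maps involved are arbitrary measurable maps, defined for all real answers. The output is a number $\widehat J$, or the Fourier coefficients of a control $\widehat z$, each written once.

**Problem 2.4 (Knapsack problem over all algorithms).** Determine

$$
e^z_m(T,\mathrm{Mem})=\inf\sup_{\psi\in\Psi_m}\mathbb E\|\widehat z-z^*\|,\qquad
e^J_m(T,\mathrm{Mem})=\inf\sup_{\psi\in\Psi_m}\mathbb E|\widehat J-J^*|,
$$

where the infima run over all $(T,\mathrm{Mem})$-algorithms.

**Remark 2.5.** Only the information carried from one evaluation to the next counts as memory. A parallel computation is covered by listing its evaluations in order. Then $T$ is bounded by the total CPU time, and $\mathrm{Mem}$ is the total writable storage that can be read back.

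## 3 Multilevel Stochastic Gradient Descent

We first establish the baseline that the lower bound will match. The method is that of [4], with spectral spaces and a fixed multilevel batch.

### 3.1 Algorithm

Let $h_\ell=3^{-\ell}$ and $\Gamma_\ell=h_\ell\mathbb Z^d/\mathbb Z^d$. Let $V_\ell\subset W$ consist of the trigonometric polynomials with frequencies $|k|_\infty<1/(2h_\ell)$. These spaces are invariant under $U(t)$, and

$$
\|v\|^2=h_\ell^d\sum_{a\in\Gamma_\ell}|v(a)|^2\qquad(v\in V_\ell). \tag{3.1}
$$

With the orthogonal projection $\Pi_\ell$ and the interpolation $I_\ell$ onto $V_\ell$, put

$$
G_\ell(z,c)=\frac{U(-c)\,I_\ell\, g(\cdot,U(c)\Pi_\ell z)}{1+\lambda},\qquad G_{-1}=0.
$$

By (3.1), $G_\ell$ is $\frac12$-Lipschitz in $z$. In view of (2.1), MLSGD with step size $1/(1+\lambda)$ and $z^{(0)}=0$ reads

$$
z^{(n+1)}=\pi\Big(\sum_{\ell=0}^L\frac1{M_\ell}\sum_{i=1}^{M_\ell}(G_\ell-G_{\ell-1})\big(z^{(n)},c^{(n,\ell,i)}\big)\Big),\qquad
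M_\ell=8(L+1)\Big\lceil\frac{h_\ell^{2\alpha}}{h_L^{2\alpha}}\Big\rceil. \tag{3.2}
$$

The speeds $c^{(n,\ell,i)}$ are independent samples, and $\pi$ projects onto the ball of radius $2$ in $W$.

### 3.2 Analysis

**Lemma 3.1.** Uniformly in $c$, we have $\|G_\ell(z^*,c)-G(z^*,c)\|\lesssim h_\ell^\alpha$.

*Proof.* The fixed point equation gives

$$
\|z^*(\cdot+y)-z^*\|\le|y|^\alpha+\tfrac12\|z^*(\cdot+y)-z^*\|.
$$

The left side is therefore at most $2|y|^\alpha$. The same bound holds for $u=U(c)z^*$ and $v=\Pi_\ell u$. Write $h=h_\ell$. Averaging the squared bound for $u$ over $y\in[0,h)^d$ and using Parseval's identity gives $\|u-v\|\lesssim h^\alpha$.

Let $f=g(\cdot,v)$ and $w=I_\ell f$. Applying (3.1) to $v(\cdot+y)-v$ yields

$$
\Big(h^d\sum_{a\in\Gamma_\ell}|f(a+y)-f(a)|^2\Big)^{1/2}\le2|y|^\alpha .
$$

For $y=he_i$ this says $\|w(\cdot+he_i)-w\|\le2h^\alpha$. The frequencies of $V_\ell$ satisfy $|e^{2\pi\mathrm ik_ih}-1|\ge4|k_i|h$, so $h\|\nabla w\|\lesssim h^\alpha$. Since $w=f$ on $\Gamma_\ell$,

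$$
|w(a+y)-f(a+y)|\le|w(a+y)-w(a)|+|f(a+y)-f(a)|.
$$

Square, sum over $a$ using (3.1), and average over $y\in[0,h)^d$. This gives $\|w-f\|\lesssim h^\alpha$. Finally, $\|f-g(\cdot,u)\|\le\frac12\|u-v\|$. ∎

**Theorem 3.2 (Cost of MLSGD).** Let the law of $c$ and the number $m$ be arbitrary, let $\psi\in\Psi_m$, and let $L\ge1$. Then $8L$ steps of (3.2) can be carried out with

$$
T\lesssim L^3h_L^{-d},\qquad \mathrm{Mem}\lesssim Lh_L^{-d},\qquad \mathbb E\|\widehat z-z^*\|^2\lesssim h_L^{2\alpha}.
$$

With $h_L^{-3d}$ further evaluations and the same order of memory, one obtains $\mathbb E|\widehat J-J^*|\lesssim h_L^{2\alpha}$.

*Proof.* (i) Condition on $z^{(n)}$ and let $e_n=\|z^{(n)}-z^*\|$. By Lemma 3.1, the mean of the argument of $\pi$ is within $\frac12e_n+Ch_L^\alpha$ of $z^*$. Each level difference has norm at most $e_n+Ch_\ell^\alpha$, so the variance is at most $\frac14e_n^2+Ch_L^{2\alpha}$. Thus

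$$
(\mathbb Ee_{n+1}^2)^{1/2}\le\tfrac{\sqrt3}2(\mathbb Ee_n^2)^{1/2}+Ch_L^\alpha. \tag{3.3}
$$

The error bound follows from $(\sqrt3/2)^8<\frac13$.

(ii) Since $2\alpha\le d$, the number of evaluations is at most $16L\sum_\ell M_\ell h_\ell^{-d}\lesssim L^3h_L^{-d}$. Processing the samples in sequence, we store the iterate, an accumulator and one array of values of $g$. These are $O(h_L^{-d})$ numbers. Their size and the number of updates are polynomial in $1/h_L$. Rounding them to $O(L)$ bits therefore perturbs each step by at most $h_L^\alpha$, which preserves (3.3).

(iii) We have $0\le J(\widehat z)-J^*\lesssim\|\widehat z-z^*\|^2$. The quadratic part of $J(\widehat z)$ is $\frac{1+\lambda}2\|\widehat z\|^2$. We estimate the remaining part by sampling $\psi(x,u(x))$, where $x$ is uniform and $u=U(c)\widehat z$. Since $\|u\|_\infty^2\le h_L^{-d}\|u\|^2$, one sample has second moment $\lesssim1+\int|u|^4\lesssim h_L^{-d}$. The mean of $h_L^{-3d}$ samples has standard deviation $\lesssim h_L^d\le h_L^{2\alpha}$. ∎

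With the fast Fourier transform, computing $\widehat z$ takes $O(L^4h_L^{-d})$ arithmetic operations. The method thus makes no use of the free arithmetic in our model.

## 4 Spreading of Waves

The lower bound needs two properties of wave propagation. A sparse set of sources sends little energy to any sparse set of receivers. Nevertheless, one can place almost as many receivers as sources so that their readings are quantitatively independent.

Let Assumption 2.3 hold. Fix a smooth radial function $\zeta\ne0$ with $0\le\zeta\le1$, supported in $|x|\le\frac14$. For $h\le\tau$ with $1/h\in\mathbb N$, define

$$
\zeta_h=\zeta(\cdot/h),\qquad \mathcal C=\cos(\tau|\nabla|),\qquad K_h=\mathcal C\zeta_h,\qquad w_h[F]=\sum_{i=0}^dh^{2i}|\nabla^iF|^2 .
$$

A set is *$h$-separated* if its points have mutual distance at least $h$. For smooth $F$ and $h$-separated $X$, the Sobolev embedding and bounded overlap give

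$$
\sup_{B(x,h)}|F|^2\lesssim h^{-d}\int_{B(x,h)}w_h[F],\qquad
\sum_{a\in X}\sup_{B(a,h)}|F|^2\lesssim h^{-d}\int_{\mathcal D}w_h[F]. \tag{4.1}
$$

By finite propagation speed, $K_h$ agrees with the solution on $\mathbb R^d$. It is radial and supported in $|x|\le2\tau$. The operator $\mathcal C$ is an $L^2$ contraction that commutes with derivatives, and its kernel is smooth away from $|x|=\tau$. For each fixed $i$ we obtain

$$
\|\nabla^iK_h\|^2\lesssim h^{d-2i},\qquad |\nabla^iK_h(x)|\lesssim h^d\quad\text{for }|x|\le\tau/2. \tag{4.2}
$$

The second bound also holds with $2\tau$ in place of $\tau$. Since $\mathcal C^2=\frac12(I+\cos(2\tau|\nabla|))$, it follows that

$$
\|K_h\|^2=\tfrac12h^d\|\zeta\|^2+O(h^{2d}),\qquad \langle\zeta_h,K_h\rangle=O(h^{2d}). \tag{4.3}
$$

For finite sets $X',X$, let $\mathsf K_h(X',X)$ be the matrix with entries $K_h(a'-a)$. Put $\sigma=1/(2d+1)$.

**Lemma 4.1.** Let $X,X'$ be $h$-separated sets with at most $n$ points each, where $nh^d\le1$. Then the Frobenius norm satisfies

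$$
\|\mathsf K_h(X',X)\|_F^2\lesssim n\,(nh^d)^\sigma .
$$

*Proof.* The function $w=w_h[K_h]$ is radial and nonnegative. By (4.2), both $\int w$ and $\int|x|^{-1/2}w$ are $O(h^d)$. For $d\ge2$, the normalized measure on a sphere of radius $r$ has Fourier transform $O((r|k|)^{-1/2})$ [24, Chapter VIII]. Integration in polar coordinates gives

$$
|\widehat w(k)|\lesssim h^d(1+|k|)^{-1/2}.
$$

Let $E,E'$ be the $2h$-neighborhoods of $X,X'$. Their measures are $O(v)$, where $v=nh^d$. By (4.1), for every $y\in B(a,h)$,

$$
K_h(a'-a)^2\lesssim h^{-d}\int_{B(a',2h)}w(x-y)\,dx.
$$

Average over $y$ and sum over $a,a'$. Then use Parseval's identity and split the frequencies at $|k|=\Lambda\ge1$. This yields

$$
\|\mathsf K_h(X',X)\|_F^2\lesssim h^{-2d}\langle1_{E'},w*1_E\rangle\lesssim h^{-d}\big(\Lambda^dv^2+\Lambda^{-1/2}v\big).
$$

The choice $\Lambda=v^{-2\sigma}$ proves the claim. ∎

We use restricted invertibility in the following form. It is [23, Theorem 2] with parameter $\frac12$, applied to $(\mathsf V\mathsf V^\top)^{1/2}$ and the standard basis.

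> A nonzero matrix $\mathsf V$ with $n$ rows has a set of at least $\lfloor\|\mathsf V\|_F^2/(4\|\mathsf V\|_2^2)\rfloor$ rows whose Gram matrix is bounded below by $\frac1{4n}\|\mathsf V\|_F^2\,I$.

The local strength of the waves emitted from $X$ is measured by

$$
N_X(x)^2=\sum_{a\in X}\sum_{i=0}^2\ \sup_{y\in B(x,h)}h^{2i}|\nabla^iK_h(y-a)|^2 .
$$

For $h$-separated $X$ and $\Gamma$, (4.1) and (4.2) give

$$
\sup_xN_X(x)\lesssim1,\qquad \sum_{a'\in\Gamma}N_X(a')^2\lesssim|X|. \tag{4.4}
$$

**Lemma 4.2.** There is $\varepsilon_0>0$ with the following property. Let $h\le\varepsilon_0$ and $\Lambda=\log(1/h)$, and let $X$ be $h$-separated with $\Lambda/\varepsilon_0\le|X|\le\varepsilon_0h^{-d}$. Then there are an $h$-separated set $X'$, at distance at least $h$ from $X$, and a number $\nu$ such that

$$
\frac{\varepsilon_0|X|}\Lambda\le|X'|\le|X|,\qquad \varepsilon_0|X|h^d\le\nu^2\lesssim1,\qquad \max_{X'}N_X\le\nu,
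$$

and $\mathsf K=\mathsf K_h(X',X)$ satisfies $\mathsf K\mathsf K^\top\succeq(\varepsilon_0\nu^2/\Lambda)\,I$.

*Proof.* The implicit constants in this proof do not depend on $\varepsilon_0$. The average of $\|\mathsf K_h(\Gamma,X)\|_F^2$ over the translates $\Gamma$ of $h\mathbb Z^d/\mathbb Z^d$ equals $|X|h^{-d}\|K_h\|^2$. By (4.3), we can fix a translate for which this squared norm is $\gtrsim|X|$. The spectral norm of the matrix is $O(1)$. To see this, apply (4.1) to $\mathcal C\sum_a\xi_a\zeta_h(\cdot-a)$ and use that the bumps have disjoint supports.

Delete the at most $3^d|X|$ rows at distance less than $h$ from $X$. By Lemma 4.1, this removes $O(\varepsilon_0^\sigma|X|)$ from the squared Frobenius norm. Delete also the rows with $N_X(a')^2<\varepsilon_0|X|h^d$, which removes at most $\varepsilon_0|X|$. For small $\varepsilon_0$, an amount $\gtrsim|X|$ remains.

On the remaining rows, $h^d\le N_X^2\lesssim1$. Sort them into $O(\Lambda)$ dyadic classes according to $N_X$. One class forms a matrix $\mathsf V$ with $\|\mathsf V\|_F^2\gtrsim|X|/\Lambda$. Let $\nu$ be the maximum of $N_X$ on this class. By (4.4), $\mathsf V$ has $O(|X|/\nu^2)$ rows.

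Restricted invertibility now selects $\gtrsim|X|/\Lambda$ rows with Gram matrix $\gtrsim(\nu^2/\Lambda)I$. They are linearly independent, so there are at most $|X|$ of them. ∎

## 5 The Memory Barrier

We build a cost from layers of small patches, which we call *locks*. Each lock holds a random vector, its *payload*, and reveals it only to a query that contains the correct *key*. The keys of one layer are readings of the waves emitted by the payloads of the preceding layer. The optimal state opens all locks. An algorithm that cannot store a layer will have to open the preceding one many times.

### 5.1 Construction

Let Assumption 2.3 hold. Fix $A\ge1$ and $\eta\in(0,1)$, and consider budgets with $T\le\mathrm{Mem}^A$. Put $S=\min\{T,\mathrm{Mem}\}$, so that $T\le S^A$. All statements in this section are for sufficiently large $S$, and constants may depend on $A$ and $\eta$.

*Parameters.* The following numbers do not depend on $S$:

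$$
R_0=\Big\lceil\frac{4(A+1)}{\eta\sigma}\Big\rceil,\quad R=2R_0+1,\quad \kappa=\frac{\eta}{16dR^2},\quad b=\Big\lceil\frac{2(A+2)}\kappa\Big\rceil,\quad m_0=bR.
$$

Note that $m_0\le C_d(A/\eta)^4$. For $m\ge m_0$, group the first $m_0$ pressures into blocks $p_1,\dots,p_R\in\mathbb R^b$. The scales are

$$
Q=\lceil S^{\eta\sigma/4}\rceil,\qquad \theta=\lceil S^\kappa\rceil^{-1},\qquad H_j=\theta^{4j}\lceil S^{(1+\eta)/d}\rceil^{-1}\quad(0\le j\le R).
$$

*Sites.* Let $X_1=H_0\mathbb Z^d/\mathbb Z^d$. For $j<R$, apply Lemma 4.2 to $X_j$ with $h=H_j$, and call the results $X_{j+1}$, $\nu_j$ and $\mathsf K_j$. The hypotheses persist, because $|X_j|H_j^d\le\theta^{4d}$ and each step loses at most a factor $O(\log S)$ in cardinality. Since $\theta\le S^{-\kappa}$ absorbs constants and logarithms,

$$
\theta H_0^{-d}\le|X_j|\le H_0^{-d},\qquad \theta^{3dR}\le\nu_j\lesssim1,\qquad \mathsf K_j\mathsf K_j^\top\succeq\theta^2\nu_j^2I. \tag{5.1}
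$$

The *patch* of $a\in X_j$ is the closed ball of radius $H_j/4$ around $a$. Patches in the same layer are disjoint. Write $\zeta_{j,a}=\zeta_{H_j}(\cdot-a)$.

*Payloads and keys.* Let $\xi_{j,a}\in\mathbb R^b$, for $a\in X_j$ and $j\le R$, be independent standard Gaussian vectors. Put

$$
F_j=\sum_{a\in X_j}\xi_{j,a}\zeta_{j,a},\qquad Y_j=F_j+\mathcal CF_j .
$$

Since $F_j$ vanishes on $B(a',H_j/2)$ for $a'\in X_{j+1}$,

$$
Y_j(a')=\sum_{a\in X_j}(\mathsf K_j)_{a'a}\,\xi_{j,a}. \tag{5.2}
$$

The key $y_{j+1,a'}$ is this vector rounded to the nearest point of $\rho_j\mathbb Z^b$, where $\rho_j=\theta^2\nu_j$.

*Cost.* Define decreasing amplitudes $\delta_j$ and radii $r_j$ by

$$
\delta_1=\theta^2H_R^\alpha,\qquad r_j=\rho_j\delta_j,\qquad \delta_{j+1}=\theta^2r_j .
$$

Fix a smooth $\chi$ on $\mathbb R^b$ that equals one on $[-1,1]^b$ and is supported in $[-2,2]^b$. Set

$$
\psi_{1,a}(x,u)=\delta_1\zeta_{1,a}(x)\,\xi_{1,a}\cdot p_1
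$$

and, for $j\ge2$,

$$
\psi_{j,a}(x,u)=\delta_j\zeta_{j,a}(x)\,(\xi_{j,a}\cdot p_j)\ \chi\Big(\frac{p_j}{r_{j-1}}\Big)\ \chi\Big(\frac{p_{j-1}-\delta_{j-1}y_{j,a}}{r_{j-1}}\Big). \tag{5.3}
$$

The algorithm will have to distinguish the two functions

$$
\psi^{[n]}=2(1+\lambda)\sum_{j=1}^n\sum_{a\in X_j}\psi_{j,a},\qquad n\in\{R-1,R\}.
$$

### 5.2 Analysis

Lemma 5.1 shows that the two problems have well separated solutions. Lemmas 5.2 and 5.3 show that keys cannot be predicted from few payloads. Theorem 5.4 combines these facts.

**Lemma 5.1.** There is an event $\mathcal G$ for the payloads, with probability tending to one as $S\to\infty$, on which both functions $\psi^{[n]}$ belong to $\Psi_m$. On $\mathcal G$, their minimizers $z^{[n]}$ and optimal values $J^{[n]}$ satisfy

$$
J^{[R-1]}-J^{[R]}=\tfrac{1+\lambda}2\|z^{[R]}-z^{[R-1]}\|^2\gtrsim S^{-2\alpha/d-3\eta/2}.
$$

*Proof.* (i) *The event.* Let $\mathcal G$ be the event that

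$$
|\xi_{j,a}|\le\theta^{-1},\qquad \|Y_j\|_\infty\le\theta^{-1},\qquad H_j|\nabla Y_j|\le\nu_j\theta^{-1}\ \text{ on the patches of layer }j+1, \tag{5.4}
$$

for all applicable $j,a$, and that $Z=\langle F_R,Y_R\rangle$ satisfies $Z\ge\theta\,\mathbb EZ$.

By (4.4), the components of $Y_j(x)$ and $H_j\nabla Y_j(x)$ are centered Gaussians with variance $O(1)$. On $B(a',H_j/2)$ with $a'\in X_{j+1}$, the components of $H_j\nabla Y_j$ and $H_j^2\nabla^2Y_j$ have variance at most $\nu_j^2$. Apply the embedding $W^{1,q}\subset L^\infty$ on balls of radius $H_j/2$, followed by Markov's inequality. On each ball, the relevant bound in (5.4) fails with probability $O(\theta^q)$, for every fixed $q>d$. The same holds for each payload. Only polynomially many balls and payloads occur, so a large $q$ makes the total failure probability tend to zero.

The variable $Z$ is a nonnegative Gaussian quadratic form, because $I+\mathcal C\succeq0$. Diagonalization gives $\mathbb Ee^{-sZ}\le(1+2s\,\mathbb EZ)^{-1/2}$. Taking $s=1/(2\theta\,\mathbb EZ)$, we obtain $\mathbb P(Z\le\theta\,\mathbb EZ)\le\sqrt{e\theta}$. Moreover, by (4.3) and (5.1),

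$$
\mathbb EZ=b|X_R|\,\langle\zeta_{H_R},\zeta_{H_R}+K_{H_R}\rangle\gtrsim\theta^{1+4dR}. \tag{5.5}
$$

(ii) *Admissibility.* We have $\psi^{[n]}(x,0)=0$, and $|p_j|\lesssim r_{j-1}$ on the support of (5.3). On $\mathcal G$ this gives

$$
|\nabla_u\psi_{j,a}|\lesssim\frac{\delta_j}\theta\le\theta,\qquad
|\nabla_x\nabla_u\psi_{j,a}|\lesssim\frac{\delta_j}{\theta H_j},\qquad
|\nabla_u^2\psi_{j,a}|\lesssim\frac{\delta_j}{\theta r_{j-1}}=\theta,
$$

where the last derivative vanishes for $j=1$. By disjointness, the same bounds hold for the sum over a layer. The first two bounds show that its $u$-gradient has $\alpha$-Hölder constant $\lesssim\delta_j/(\theta H_j^\alpha)\le\theta$ in $x$. The number of layers is fixed and $\theta\to0$, so Assumption 2.2 holds.

(iii) *The minimizers.* Let $P\in W$ have pressure blocks $\delta_1F_1,\dots,\delta_nF_n$ and all other components zero. Put

$$
z=\big(U(-c_1)+U(-c_2)\big)P=2\,\mathbb E\,U(-c)P.
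$$

The two possible states are $u=P+U(\pm\tau)P$. Both have $p_j=\delta_jY_j$ for $j\le n$. If $2\le j\le n$ and $x$ lies in the patch of $a\in X_j$, then (5.4) gives

$$
\frac{|p_j(x)|}{r_{j-1}}\le\theta<1,\qquad
|Y_{j-1}(x)-y_{j,a}|_\infty\le\frac{\rho_{j-1}}2+\frac{\theta^3\nu_{j-1}}4<\rho_{j-1}.
$$

Thus both cutoffs in (5.3) equal one in a neighborhood of $u(x)$. In both scenarios and for all $x$,

$$
g(x,u(x))=2(1+\lambda)P(x),\qquad \psi^{[n]}(x,u(x))=2(1+\lambda)P(x)\cdot u(x).
$$

By (2.1), the first identity shows that $z=z^{[n]}$. The second gives $\mathbb E\int\psi^{[n]}=(1+\lambda)\|z\|^2$, and hence $J^{[n]}=-\frac{1+\lambda}2\|z^{[n]}\|^2$.

(iv) *Separation.* The difference $z^{[R]}-z^{[R-1]}$ involves only the channels of block $R$, so it is orthogonal to $z^{[R-1]}$. This proves the claimed identity. Its squared norm is $2\delta_R^2Z$. By (5.1),

$$
\delta_R\ge H_0^\alpha\,\theta^{\,2+4R+(R-1)(4+3dR)}.
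$$

Together with (5.5), $R\ge3$ and $2\alpha\le d$, this gives

$$
2\delta_R^2Z\gtrsim H_0^{2\alpha}\theta^{8dR^2}\gtrsim S^{-2\alpha/d-\eta}\,S^{-\eta/2}.\qquad∎
$$

**Lemma 5.2.** Let $j<R$ and $1\le k\le2S$. Let $I'\subset X_{j+1}$ and $I\subset X_j$ satisfy $|I'|=k$ and $|I|\le Qk$. Fix any values of the payloads $(\xi_{j,a})_{a\in I}$. Then the conditional probability that the keys $(y_{j+1,a'})_{a'\in I'}$ take any prescribed values is at most $(2\theta)^{bk/2}$.

*Proof.* Split the rows $I'$ of $\mathsf K_j$ into a matrix $\mathsf K'$ with columns $I$ and a matrix $\mathsf K''$ with the remaining columns. Put $\mu=\theta\nu_j$. We have $QkH_j^d\le2QS^{-\eta}\le1$, so Lemma 4.1 yields

$$
\|\mathsf K'\|_F^2\lesssim kQ^2S^{-\eta\sigma}\lesssim kS^{-\eta\sigma/2}.
$$

On the other hand, $\mu^2\ge\theta^{7dR}\gtrsim S^{-\eta/R}$ and $R\ge8/\sigma$. Hence $\|\mathsf K'\|_F^2\le k\mu^2/4$, and at most $k/2$ eigenvalues of $\mathsf K'\mathsf K'^\top$ exceed $\mu^2/2$.

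Let $E$ be the span of the other eigenvectors, of dimension $n\ge k/2$. By (5.1), $\mathsf K'\mathsf K'^\top+\mathsf K''\mathsf K''^\top$ has all eigenvalues at least $\mu^2$. The compression of $\mathsf K''\mathsf K''^\top$ to $E$ therefore has all eigenvalues at least $\mu^2/2$.

Consider one of the $b$ coordinates, and let $\xi$ collect that coordinate of the unfixed payloads. The projection of $\mathsf K''\xi$ onto $E$ has density at most $(\pi\mu^2)^{-n/2}$. By (5.2), prescribing the keys confines this projection to a ball of radius $\rho_j\sqrt k/2$. Since $k\le2n$, the ball has volume at most

$$
(2\pi e/n)^{n/2}(\rho_j^2k/4)^{n/2}\le(\pi e\rho_j^2)^{n/2}.
$$

As $\rho_j=\theta\mu$, the probability is at most $(\sqrt e\,\theta)^n\le(2\theta)^{k/2}$. The $b$ coordinates are independent, which proves the claim. ∎

A query $(x,u)$ *opens* the lock $(j,a)$ if $x$ lies in its patch and either $j=1$ or

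$$
|p_{j-1}/\delta_{j-1}-y_{j,a}|_\infty\le2\rho_{j-1}. \tag{5.6}
$$

Otherwise $\psi_{j,a}$ vanishes near the query and contributes nothing to the answer. A query opens at most one lock in each layer.

Fix an algorithm and its seed. Run it on $\psi^{[R]}$, starting at a given step from a given memory state. We say that this run has a *$(j,k)$-shortcut* if, at some moment, it has opened at least $k$ distinct locks of layer $j+1$ but at most $Qk$ distinct locks of layer $j$.

**Lemma 5.3.** Fix the seed, the starting step and the starting state. For $j<R$ and $1\le k\le2S$, the probability over the payloads of a $(j,k)$-shortcut is at most $S^{-k}$.

*Proof.* Condition on the payloads of all layers other than $j$. This fixes every ingredient of $\psi^{[R]}$ except the payloads of layer $j$ and the keys of layer $j+1$. In particular, the keys of layer $j$, if it has any, are fixed.

For a given query, at most $5^b$ points of $\rho_j\mathbb Z^b$ can satisfy (5.6) as keys of layer $j+1$. Order these candidates lexicographically. A *hint* consists of steps $i_1<\dots<i_k$ and one index in $\{1,\dots,5^b\}$ for each of them. There are at most $(5^bT)^k$ hints.

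For a fixed hint, simulate the run up to step $i_k$ as follows.

- If a query opens a lock of layer $j$, read its payload. Abort if this would make more than $Qk$ distinct payloads read.
- At each of the steps $i_1,\dots,i_k$, find the patch of layer $j+1$ containing $x$, and declare the indexed candidate to be its key. Abort if the patch or the candidate does not exist, or if this lock already has a declared key.
- Answer the query using the true terms of all layers other than $j+1$. From layer $j+1$, include only the locks declared so far, with their declared keys.

This simulation sees the payloads of layer $j$ only by reading them. For each set $I$, the event that it finishes having read exactly $I$ is determined by $(\xi_{j,a})_{a\in I}$, and so are its declarations on that event. Apply Lemma 5.2 conditionally on these payloads and sum over the disjoint events. The simulation finishes with $k$ correct keys with probability at most $(2\theta)^{bk/2}$.

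Now suppose the true run has a shortcut. Take the hint that records the first openings of the first $k$ distinct locks of layer $j+1$, together with their true keys. By induction over the steps, the simulation with this hint reproduces the true run, since unopened locks do not affect the answers. It does not abort, and all its declarations are correct.

A union bound over the hints gives probability at most $\big(5^bT(2\theta)^{b/2}\big)^k$. This is at most $S^{-k}$ for large $S$, because $T\le S^A$ and $\theta^{b/2}\le S^{-A-2}$. ∎

**Theorem 5.4 (Memory barrier).** Let $d\ge2$, $\alpha\in(0,1]$ and $\lambda\ge0$, and let the speed satisfy Assumption 2.3. For every $A\ge1$ and $\eta\in(0,1)$ there are $m_0\le C_d(A/\eta)^4$ and $S_0$ with the following property. If

$$
m\ge m_0,\qquad T\le\mathrm{Mem}^A,\qquad S=\min\{T,\mathrm{Mem}\}\ge S_0,
$$

then

$$
e^z_m(T,\mathrm{Mem})\ge S^{-\alpha/d-\eta},\qquad e^J_m(T,\mathrm{Mem})\ge S^{-2\alpha/d-2\eta}.
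$$

*Proof.* We exclude shortcuts, deduce that the last layer stays closed, and then compare the two problems.

(i) Fix an algorithm and its seed. Let $\mathcal N$ be the event that both of the following hold.

- (a) The run from the initial step and state has no $(j,k)$-shortcut with $j<R$ and $k\le2S$.
- (b) If $\mathrm{Mem}\le T$, no run from any step and any memory state has a $(j,2S)$-shortcut with $j<R$.

In (b) we have $S=\mathrm{Mem}$, so there are $T2^S$ starting configurations. By Lemma 5.3,

$$
\mathbb P(\mathcal N^c)\le R\sum_{k\ge1}S^{-k}+R\,S^A\,2^S S^{-2S}.
$$

This tends to zero, uniformly over algorithms and seeds.

(ii) Suppose that $\mathcal N$ holds and that the run on $\psi^{[R]}$ opens a lock of layer $R$. By (a) and induction, it opens at least $\min\{Q^i,2S\}$ distinct locks of layer $R-i$. Since

$$
Q^{R_0}\ge S^{A+1}>\max\{T,2S\}, \tag{5.7}
$$

it opens $2S$ distinct locks of layer $R_0+1$. If $T<\mathrm{Mem}$, this is impossible, because the run has only $T=S$ steps.

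Let $\mathrm{Mem}\le T$. We claim that every interval of steps in which $2S$ distinct locks of layer $j$ are opened has length at least $Q^{j-1}$. For $j=1$ this is clear. Consider such an interval for layer $j+1$. Property (b) applies to whichever memory state the run has at its beginning. The interval therefore contains openings of more than $2SQ$ distinct locks of layer $j$. Cut it into $Q$ consecutive intervals, each containing at least $2S$ of their first openings within the interval. By induction each piece has length at least $Q^{j-1}$, which proves the claim.

For $j=R_0+1$ the claim gives $T\ge Q^{R_0}$, contradicting (5.7). Thus no lock of layer $R$ is opened on $\mathcal N$.

(iii) On $\mathcal N$, the runs on $\psi^{[R]}$ and $\psi^{[R-1]}$ receive the same answers and write the same output. For large $S$, the event $\mathcal G\cap\mathcal N$ has probability at least $\frac12$ over payloads and seed. On this event, Lemma 5.1 and the triangle inequality show that the two control errors have sum $\gtrsim S^{-\alpha/d-3\eta/4}$. Likewise, the two value errors have sum $\gtrsim S^{-2\alpha/d-3\eta/2}$.

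On $\mathcal G$, both functions belong to $\Psi_m$. For any payloads in $\mathcal G$, the expectation of each sum over the seed is therefore at most twice the corresponding worst-case error. Averaging over the payloads and enlarging $S_0$ to absorb the constants finishes the proof. ∎

**Remark 5.5.**

1. The two runs are identical, so the theorem holds for any output format. It also holds if a query returns all derivatives of $\psi$, since an unopened lock vanishes in a neighborhood of the query.
2. The hard costs are smooth and satisfy $|\nabla_u^2\psi|=O(\theta)$. The condition numbers of their objectives tend to one, so the barrier is not caused by ill-conditioning.

## 6 Consequences for Budgeting

Theorems 3.2 and 5.4 give the counterpart of (1.1) for Problem 2.4.

**Corollary 6.1 (Lower and upper bound over all algorithms).** Under the hypotheses of Theorem 5.4,

$$
S^{-\alpha/d-\eta}\le e^z_m(T,\mathrm{Mem})\lesssim\Big(\frac S{\log^3S}\Big)^{-\alpha/d}.
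$$

If also $T\ge\mathrm{Mem}^3$, then

$$
\mathrm{Mem}^{-2\alpha/d-2\eta}\le e^J_m(T,\mathrm{Mem})\lesssim\Big(\frac{\mathrm{Mem}}{\log\mathrm{Mem}}\Big)^{-2\alpha/d}.
$$

Moreover, let Assumption 2.3 hold. Suppose that for every $m$ and all small $\epsilon$, some method reaches worst-case control error $\epsilon$, or value error $\epsilon^2$, with

$$
T\le C_m\epsilon^{-a},\qquad \mathrm{Mem}\le C_m\epsilon^{-s},
$$

where $a,s\ge0$ do not depend on $m$. Then $s\ge d/\alpha$, however large $a$ is.

*Proof.* For the upper bounds, take the largest $L$ that the budgets permit in Theorem 3.2.

For the last statement, suppose $s<s'<d/\alpha$. Choose an integer $A>a/s'$ and $\eta\in(0,1)$ with $s'(\alpha/d+\eta)<1$, and take $m=m_0$. For small $\epsilon$, the method fits into the budgets $\mathrm{Mem}=\lceil\epsilon^{-s'}\rceil$ and $T=\mathrm{Mem}^A$. Theorem 5.4 then gives $e^z_m>\epsilon$ and $e^J_m>\epsilon^2$, a contradiction. ∎

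The next result shows that uncertainty, a non-quadratic cost and a restriction on time are each necessary.

**Proposition 6.2.** Let $c$ take at most two values, let $m$ be fixed, and let $\epsilon\in(0,\frac12)$. For $\psi\in\Psi_m$, control error $\epsilon$ and value error $\epsilon^2$ can be reached

1. with $\mathrm{Mem}\lesssim\log^2(1/\epsilon)$ and $\log T\lesssim\log^2(1/\epsilon)$;
2. with $\mathrm{Mem}\lesssim\log(1/\epsilon)$ and $T\lesssim\epsilon^{-6d/\alpha}$, if $c$ is deterministic or $\psi$ is known to be affine in $u$.

*Proof.* Choose $L$ so that $h_L^\alpha$ is comparable to a sufficiently small multiple of $\epsilon$, and put $N=h_L^{-d}$. Consider the deterministic iteration $z^{(n+1)}=\mathbb E\,G_L(z^{(n)},c)$ with $z^{(0)}=0$. By Lemma 3.1 and the contraction property, $\|z^{(2L)}-z^*\|\lesssim h_L^\alpha$.

It suffices to give a routine that computes any one Fourier coefficient of $z^{(2L)}$. The control can then be written with $N$ calls. The estimator in step (iii) of Theorem 3.2 needs $O(N^4)$ calls and $O(L)$ additional bits.

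A coefficient of $z^{(n+1)}$ is a sum over the speeds and the $N$ nodes. Each term needs one evaluation of $g$ at a nodal value of $U(c)z^{(n)}$, which is itself a sum over the $N$ coefficients of $z^{(n)}$. Recompute these coefficients whenever they are needed. The recursion has depth $2L$ and makes $N^{O(L)}$ evaluations. Each level stores a bounded number of counters and partial sums.

We round the partial sums deterministically to $O(L)$ bits. Repeated calls then agree, and the iteration is perturbed by at most $h_L^\alpha$ per step. The total memory is $O(L^2)$, which proves the first assertion.

If $c$ is deterministic, the nodal values of $u^{(n)}=U(c)z^{(n)}$ obey the separate recursions

$$
u^{(n+1)}(a)=g(a,u^{(n)}(a))/(1+\lambda).
$$

A coefficient then costs $O(LN)$ evaluations and $O(L)$ bits. If $\psi$ is affine in $u$, then $G_L$ does not depend on $z$, and one step suffices. In both cases the total is $O(LN^5)\lesssim\epsilon^{-6d/\alpha}$ evaluations. ∎

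## 7 Outlook and Conclusion

For multichannel waves with a two-valued uncertain speed and a convex pointwise cost, the memory limit in (1.1) belongs to the problem itself. Given any polynomial time budget and sufficiently many channels, no algorithm improves its exponent by more than a prescribed $\eta$, even if only the optimal value is requested. MLSGD reaches that exponent and computes the control in nearly linear time. With a deterministic speed, logarithmic memory suffices.

Three questions remain open. The construction uses two atoms of the law, and we do not know the memory exponent for a uniformly distributed speed. We also do not know the tradeoff for a single channel, where keys can be found by trial. Finally, Lemma 4.1 relies on waves carrying fine-scale information over long distances. Elliptic solution operators lack this property, so the proof does not extend to the diffusion model of [4].
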